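# On the value of the dividend calendar for joint periodic and extraordinary dividends

Claude

*Autonomous unpublished manuscript*

## Abstract

A business whose surplus is a Brownian motion with drift $\mu$ pays dividends until ruin. Periodic dividends are free, but are confined to a calendar of dates that is independent of the surplus. Extraordinary dividends can be paid at any time, at a proportional and a fixed cost. Avanzi, Lau and Wong (2021) solved this problem for Poisson dates of rate $\gamma$ that arrive without warning. We determine how far their optimal value can be improved by another calendar, or by advance notice of the dates.

Let $\delta$ be the discount rate and $\rho=\gamma/\delta$. If $\mu\ge0$, no random calendar of intensity at most $\gamma$ multiplies the expected value by more than $2-\rho\log(1+1/\rho)$, even if all dates are announced. Equally spaced dates with a uniformly distributed start show that this constant is best possible. We also find the best constants for Poisson dates with any notice period, for stationary Erlang clocks with observed phases, and for announced stationary renewal calendars with increasing failure rate.

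If $\mu<0$, the best constant over calendars of intensity at most $\gamma$ is $2$, for every $\rho$.

## 1. Introduction

### 1.1. Background

Companies pay regular dividends on scheduled dates, and add special dividends when cash builds up. A fixed schedule makes the optimal dividend problem time dependent, so it is commonly replaced by the jump times of a Poisson process. Albrecher et al. (2011) proposed Erlang spacings as a bridge between the two, and Avanzi et al. (2018) proved the optimality of a periodic barrier for Erlang(2) spacings. Keppo et al. (2021) treat fixed dates directly, and compute numerically the loss relative to continuous payments.

Avanzi et al. (2016) and Pérez and Yamazaki (2020) combined Poisson dates with immediate dividends under proportional costs. Avanzi et al. (2021) added a fixed cost and solved the Brownian model for every drift. For a profitable business, their optimal strategy has one barrier if the proportional cost is high, and three barriers otherwise. They present the Poisson calendar as a first step towards Erlang and deterministic calendars.

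### 1.2. Advance notice and prophet inequalities

A real calendar is more regular than a Poisson one, and its dates are known in advance. The second difference matters especially when extraordinary dividends are available. A company that knows that a free date is close will not incur the cost of a special dividend today.

Bounds on the value of foresight are called prophet inequalities. The classical one, due to Krengel, Sucheston and Garling, has constant $2$ (see Hill and Kertz, 1992). Allaart (2007) treats i.i.d. rewards that arrive at Poisson times. Optimal stopping of a diffusion at Poisson times was studied by Dupuis and Wang (2002), and Dekker et al. (2023) compare Poisson and equally spaced stopping opportunities numerically.

These works concern a single decision. A dividend strategy makes many decisions, which interact through ruin and through the fixed cost. Moreover, our informed company sees the future calendar but not the future surplus.

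### 1.3. Statement of contributions and structure of the paper

We prove sharp prophet inequalities for the model of Avanzi et al. (2021). Equivalently, we give sharp lower bounds on the ratio of their optimal value to the value under a better calendar. For a profitable business, postponing each payment to the next Poisson date bounds the improvement by the factor $1+\delta/\gamma$. We know of no better bound in the literature. The sharp factor for calendars of the same intensity turns out to be always less than $2$.

The main step is Proposition 4.2. It bounds the dividend problem, for any calendar and any information about it, by a stopping problem with deterministic rewards. The drift, the volatility and both costs are absent from that problem.

This step builds on three known ideas:

- penalising foresight with the uninformed value function (Rogers, 2002; Brown et al., 2010);
- the duality between absorption and reflection (Siegmund, 1976);
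- the link between monotone control and optimal stopping (Karatzas and Shreve, 1984; for dividends, De Angelis and Ekström, 2017).

Section 2 states the model and the results. Section 3 gives a verification lemma, Section 4 the reduction, and Section 5 the bounds for the stopping problem. Sections 6 and 7 complete the proofs for profitable and unprofitable businesses, and construct the extremal examples. Section 8 gives numerical values and Section 9 concludes. Longer proofs are in the appendices.

## 2. The model

### 2.1. Surplus and calendar

Before dividends, the surplus is $X(t)=x+\mu t+\sigma W(t)$, where $x,\sigma>0$ and $W$ is a standard Brownian motion with filtration $(\mathcal F_t)$.

A *calendar* $\mathcal C$ consists of a locally finite random set of dates $\mathbb T=\{T_1<T_2<\cdots\}\subset(0,\infty)$ and a filtration $(\mathcal G_t)$ for which the $T_i$ are stopping times. The filtration describes what the company knows about the dates.

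The calendar is independent of $W$. We place the two on the factors of a product space, and write $\mathbb E^W$ for integration over $W$ with the outcome of the calendar held fixed.

A calendar is *announced* if $\mathcal G_t=\sigma(\mathbb T)$ for all $t$. It has *intensity at most $\gamma$* if $\mathbb E\,\#(\mathbb T\cap A)\le\gamma|A|$ for every Borel set $A$, where $|A|$ is Lebesgue measure.

### 2.2. Dividends and their expected present value

A strategy $\pi=(D_p,D_c)$ lists the accumulated periodic and extraordinary dividends. Both are non-decreasing, right-continuous step processes adapted to $(\mathcal F_t\vee\mathcal G_t)$, with value $0$ at time $0-$. The process $D_p$ jumps only on $\mathbb T$.

Put $D=D_p+D_c$. Ruin occurs at $\tau=\inf\{t:X(t)-D(t)\le0\}$. Payments cannot exceed the current surplus, and none is made after $\tau$. We set $X^\pi=X-D$ up to $\tau$, and $X^\pi=0$ afterwards.

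Fix $\delta>0$, $\beta\in(0,1]$ and $\chi>0$. The net present value of dividends up to time $H$ is
$$J_H(\pi)=\sum_{t\le H}e^{-\delta t}\Big(\Delta D_p(t)+(\beta\Delta D_c(t)-\chi)1_{\{\Delta D_c(t)>0\}}\Big).$$
Cancelling a payment with negative net value can only help, so we allow only payments with non-negative net value. Then $J_H$ increases with $H$. Define
$$v_{\mathcal C}(x)=\sup_\pi\mathbb E\,J_\infty(\pi).$$

We write $v$ for this function when $\mathbb T$ is a Poisson process of rate $\gamma$, observed as it occurs. This is the value function of Avanzi et al. (2021). Throughout,
$$\rho=\frac\gamma\delta,\qquad \kappa=\frac{\gamma}{\gamma+\delta},\qquad \kappa_n=\frac{n\gamma}{n\gamma+\delta},\qquad \ell^*=\frac1\delta\log\frac1\kappa<\frac1\gamma .$$

### 2.3. Definition of relevant calendars

**Definition 2.1.** We consider three families of calendars.

1. *Poisson dates with notice $\ell\in[0,\infty]$.* The dates are Poisson with rate $\gamma$, and $\mathcal G_t$ is generated by the dates up to time $t+\ell$.
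2. *The Erlang$(n)$ clock with observed phases.* A clock ticks at Poisson rate $n\gamma$. The dates are the ticks numbered $I,I+n,I+2n,\dots$, where $I$ is independent of the clock and uniform on $\{1,\dots,n\}$. The company knows $I$ and sees the ticks as they occur.
3. *Announced IFR calendars.* The dates form an announced stationary renewal process, whose spacings are positive and have finite mean. Their survival function $\bar F$ has increasing failure rate (IFR): for each $d>0$, the ratio $\bar F(a+d)/\bar F(a)$ is non-increasing in $a$, with $0/0=0$.

The third family includes exponential and Erlang spacings. It also includes the *equally spaced calendar*, in which $T_1$ is uniform on $(0,1/\gamma)$ and all later spacings equal $1/\gamma$. This describes a company with a fixed schedule, valued on a randomly chosen day.

### 2.4. Main results

For any calendar, define
$$R_{\mathcal C}=\mathbb E\max\Big\{1,\ \kappa^{-1}\,\mathbb E[e^{-\delta T_1}\mid\mathcal G_0]\Big\}.\tag{2.1}$$

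**Theorem 2.2.** *Let $\mu\ge0$.*

1. *Every calendar in Definition 2.1 satisfies $v_{\mathcal C}(x)\le R_{\mathcal C}\,v(x)$, for all $x,\sigma,\beta,\chi$.*
2. *For each of these calendars, and each fixed $\mu\ge0$, $\sigma>0$ and $\beta\in[\kappa,1]$, the supremum of $v_{\mathcal C}(x)/v(x)$ over $x$ and $\chi$ equals $R_{\mathcal C}$.*
3. *Every calendar of intensity at most $\gamma$ satisfies*
$$v_{\mathcal C}(x)\le\big(2-\rho\log(1+1/\rho)\big)\,v(x).$$
*This constant is $R_{\mathcal C}$ for the equally spaced calendar, so it cannot be lowered.*

**Theorem 2.3.** *Let $\mu<0$. Every calendar of intensity at most $\gamma$ satisfies $v_{\mathcal C}(x)\le2v(x)$. For every announced stationary renewal calendar with mean spacing $1/\gamma$, and each fixed $\mu<0$ and $\beta\in(0,1]$, the supremum of $v_{\mathcal C}(x)/v(x)$ over $x,\sigma,\chi$ equals $2$.*

Evaluating (2.1) gives the constants in Table 1.

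| Drift | Calendar | Best constant |
|---|---|---|
| $\mu\ge0$ | Poisson, notice $\ell\le\ell^*$ | $1+e^{-\gamma\ell}(1-e^{-\delta\ell})$ |
| $\mu\ge0$ | Poisson, notice $\ell\ge\ell^*$ | $1+\rho^\rho/(1+\rho)^{1+\rho}$ |
| $\mu\ge0$ | Erlang$(n)$, observed phases | $\frac1n\sum_{j=1}^n\max\{1,\kappa_n^j/\kappa\}$ |
| $\mu\ge0$ | Announced IFR | $\mathbb E\max\{1,e^{-\delta T_1}/\kappa\}$ |
| $\mu\ge0$ | All of intensity at most $\gamma$ | $2-\rho\log(1+1/\rho)$ |
| $\mu<0$ | All of intensity at most $\gamma$ | $2$ |

*Table 1: Map of the sharp bounds on $v_{\mathcal C}/v$.*

Formula (2.1) has a simple reading. A dollar held for the next Poisson date is worth $\kappa$. Suppose that paying it at once also nets $\kappa$. The uninformed company is then indifferent, while the informed one picks the better option and gains the factor $R_{\mathcal C}$. Theorem 2.2 says that repeated decisions, savings in fixed costs and better protection against ruin can never raise the gain above this factor.

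## 3. A verification lemma

Let $\mathscr A\varphi=\frac{\sigma^2}2\varphi''+\mu\varphi'$, and define
$$g(z)=\sup_{0\le\xi\le z}\big(\xi+v(z-\xi)-v(z)\big),\qquad \Lambda=-(\mathscr A-\delta)v-\gamma g .$$
Thus $g$ is the gain from the arrival of a date, and $\Lambda$ is the slack in the Hamilton–Jacobi–Bellman inequality.

We use the following results of Avanzi et al. (2021): see their Section 4, Proposition 5.5, Lemmas 6.1 and 6.2, Theorem 7.1 and Section 8.

**Proposition 3.1** (Avanzi et al., 2021). *We have $v(0)=0$, and $v$ has a bounded continuous derivative. Outside a finite set, $v''$ is bounded and continuous and $\Lambda\ge0$. Moreover,*
$$\beta\xi-\chi+v(z-\xi)\le v(z),\qquad 0<\xi\le z.\tag{3.1}$$

1. *If $\mu\ge0$, there are levels $0\le a_p<b\le\infty$ such that $v'\ge1$ on $(0,a_p)$, $v'\le1$ on $(a_p,\infty)$, $\Lambda=0$ on $(0,b)$, and $v'=\beta$ on $[b,\infty)$. The level $b$ is finite exactly when $\beta>\kappa$.*
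2. *If $\mu<0$, then $v'\le1$. An optimal strategy pays the whole surplus at $T_1\wedge\vartheta$, unless ruin comes first. Here $\vartheta$ is a possibly infinite hitting time of $X$.*

In both cases,
$$g(z)=\int_0^z(1-v'(y))^+\,dy.\tag{3.2}$$
Let $P_t\varphi(z)=\mathbb E[e^{-\delta t}\varphi(X(t));\ \min_{s\le t}X(s)\ge0]$, with $X(0)=z$. Itô's formula gives
$$v=P_tv+\int_0^tP_r(\gamma g+\Lambda)\,dr.\tag{3.3}$$

The function $v$ need not be concave. The next lemma provides the monotonicity that we use instead.

**Lemma 3.2.** *If $\mu\ge0$, then $v'\ge\kappa$, and the right-continuous version of $\Lambda$ is non-decreasing.*

*Proof.* The function $\Lambda$ is non-negative and vanishes below $b$. Above $b$, its derivative is $\delta\beta-\gamma(1-\beta)=(\gamma+\delta)(\beta-\kappa)>0$. This proves the second claim.

Put $u=v'-\kappa$. Differentiating $\Lambda=0$ gives $(\mathscr A-\gamma-\delta)u=0$ on $(a_p,b)$. If $a_p>0$, then $u(a_p)=1-\kappa>0$. If $a_p=0$, then $u(0)\ge0$, because paying everything at $T_1$ shows that $v(z)\ge\kappa z$.

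If $b<\infty$, then $u(b)>0$, and the equation excludes a negative interior minimum. If $b=\infty$, the bounded solution $u$ is $u(a_p)$ times a decaying exponential. So $u\ge0$ on $(a_p,b)$, and elsewhere this is immediate. ∎

**Lemma 3.3.** *For any drift, calendar and strategy, and any $H<\infty$,*
$$\mathbb E^WJ_H(\pi)\le v(x)+\mathbb E^W\Big[\sum_{T_i\le H}e^{-\delta T_i}\big(g(X^\pi(T_i-))-g(X^\pi(T_i))\big)-\gamma\int_0^He^{-\delta t}g(X^\pi(t))\,dt\Big].\tag{3.4}$$

*Proof.* With the calendar held fixed, $\pi$ is adapted to $W$. Apply Itô's formula to $e^{-\delta t}v(X^\pi(t))$. The stochastic integral has mean zero, since $v'$ is bounded. Using $v\ge0$ and $(\mathscr A-\delta)v\le-\gamma g$, we obtain
$$\mathbb E^W\sum_{t\le H}e^{-\delta t}\big(v(X^\pi(t-))-v(X^\pi(t))\big)\le v(x)-\gamma\,\mathbb E^W\!\int_0^He^{-\delta t}g(X^\pi(t))\,dt .$$
By (3.1), an extraordinary payment nets at most the fall in $v$ that it causes. By (3.2), a periodic payment is at most the fall in $v+g$. Since $g$ is non-decreasing, the fall in $v+g$ also covers two simultaneous payments. Summing gives (3.4). ∎

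## 4. Reduction to a stopping problem

In this section $\mu\ge0$.

### 4.1. The stopping problem

**Definition 4.1.** A *profile* is a function $f\ge0$ on $[0,\infty)$, continuous on a bounded interval $[0,\zeta]$ and zero beyond it, such that
$$S(t):=1-\gamma\int_0^tf(r)\,dr>0\quad\text{and}\quad\gamma f(t)\le\delta S(t)\qquad\text{for all }t .$$
For a $(\mathcal G_t)$-stopping time $\theta\in[0,\infty]$, put
$$\Pi(f,\theta)=S(\theta)+f(\theta)1_{\{\theta\in\mathbb T\}},\qquad \Gamma_{\mathcal C}=\sup_{f,\theta}\mathbb E\,\Pi(f,\theta).$$

One may think of an asset that sells for $S(t)$ at any time, with a bonus $f(t)$ on a date. Note that $0<\Pi\le1/\kappa$.

**Proposition 4.2.** *If $\mu\ge0$, every calendar satisfies $v_{\mathcal C}(x)\le\Gamma_{\mathcal C}\,v(x)$.*

### 4.2. A decomposition of the value function

We write $v(x)$ as the total mass of a family of such assets. Let $\nu$ and $\lambda$ be the measures on $[0,\infty)$ with distribution functions $v$ and $\Lambda$, and put $h=(1/v'-1)^+$. By Lemma 3.2 and (3.2), both measures are positive, $h$ is continuous, and
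$$0\le\gamma h\le\delta,\qquad dg=h\,d\nu .$$

For $y\ge0$ and $0\le s\le\zeta$, define
$$L(s)=\min\Big\{X(\zeta)-y,\ \min_{s\le r\le\zeta}X(r)\Big\},\qquad Y(s)=Y^{\zeta,y}(s)=X(s)-L(s).$$
Then $Y(s)\ge0$ is the least capital needed at time $s$ to stay non-negative until $\zeta$, without dividends, and to hold at least $y$ at that time. It depends only on the increments of $W$ after $s$. The function $L$ is continuous and non-decreasing.

Each triple $(\omega,\zeta,y)$, where $\omega$ is the Brownian path, defines a profile by
$$S(s)=\exp\Big(-\gamma\int_0^{s\wedge\zeta}h(Y(r))\,dr\Big),\qquad f(s)=h(Y(s))\,S(s)\,1_{\{s\le\zeta\}} .$$
Fix $H<\infty$, and let $\epsilon_H$ be the unit mass at $H$. We give the triples the measure
$$\mathbb Q(d\omega,d\zeta,dy)=\frac{e^{-\delta\zeta}}{S(\zeta)}\,\mathbb P^W(d\omega)\Big(\epsilon_H(d\zeta)\,\nu(dy)+1_{\{0<\zeta<H\}}\,d\zeta\,\lambda(dy)\Big).$$
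Neither $\mathbb Q$ nor $f$ depends on the calendar or on the strategy.

**Lemma 4.3.** *We have $\mathbb Q(Y(0)<x)=v(x)$. For $s\le H$ and $\mathcal F_s$-measurable $Z\ge0$,*
$$\mathbb E^W\big[e^{-\delta s}g(Z)\big]=\int_{\{s\le\zeta\}} f(s)\,1_{\{Y(s)<Z\}}\,d\mathbb Q .\tag{4.1}$$

*Proof.* This is a Feynman–Kac form of (3.3) for the dual process $Y$; see Appendix A. ∎

A dividend strategy sells each asset at most once, at the time
$$\theta=\inf\{s\in[0,\zeta]:D(s)\ge L(s)\},\qquad\inf\emptyset=\infty .$$

**Lemma 4.4.** *For $0<s\le\zeta$,*
$$Y(s)<X^\pi(s)\iff s<\theta,\qquad\quad Y(s)<X^\pi(s-)\iff s\le\theta .$$

*Proof.* At times $r\le\zeta$ before $\theta$, we have $X(r)-D(r)>Y(r)\ge0$. So ruin has not occurred, and $X^\pi(r)>Y(r)$. If $s\le\theta$, then $D(s-)=D(r)<L(r)\le L(s)$ for some $r<s$, and hence $X^\pi(s-)>Y(s)$.

Now let $s\ge\theta$. Right-continuity gives $D(\theta)\ge L(\theta)$. If $L(\theta)=L(s)$, then $X^\pi(s)\le Y(s)$, and also $X^\pi(s-)\le Y(s)$ when $s>\theta$. Otherwise $L(\theta)=X(r)$ for some $r\in[\theta,s)$. Ruin has then occurred by time $r$, so $X^\pi(s-)=X^\pi(s)=0\le Y(s)$. ∎

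*Proof of Proposition 4.2.* Hold the calendar fixed. Apply (4.1) and Lemma 4.4 to each term of (3.4). This gives
$$\mathbb E^WJ_H(\pi)\le v(x)+\int\Big(f(\theta)1_{\{\theta\in\mathbb T\}}-\gamma\int_0^\theta f(r)\,dr\Big)d\mathbb Q .$$
If $Y(0)\ge x$, then $L(0)\le0$, so $\theta=0$ and the integrand vanishes. Since $\mathbb Q(Y(0)<x)=v(x)$, we obtain
$$\mathbb E^WJ_H(\pi)\le\int_{\{Y(0)<x\}}\Pi(f,\theta)\,d\mathbb Q .$$

Now average over the calendar and exchange the order of integration. For a fixed triple $(\omega,\zeta,y)$, the functions $f$ and $L$ are deterministic and $D$ is adapted to $(\mathcal G_t)$. Thus $\theta$ is a $(\mathcal G_t)$-stopping time, and $\mathbb EJ_H(\pi)\le\Gamma_{\mathcal C}\,v(x)$. Let $H\to\infty$. ∎

## 5. Bounds for the stopping problem

### 5.1. Announced calendars

For a profile $f$, put
$$M=\sup_{t\in\mathbb T}\big(S(t)+f(t)-1\big)^+ ,$$
with $\sup\emptyset=0$. Then $\Pi(f,\theta)\le1+M$, whatever information $\theta$ uses.

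**Lemma 5.1.** *Let $T>0$ be a random variable whose distribution function $\Psi$ is concave and Lipschitz on $[0,\infty)$. Suppose that*
$$\mathbb P(\mathbb T\cap A\ne\emptyset)\le\Psi(|A|)\quad\text{for all bounded Borel sets }A.\tag{5.1}$$
*Then, for every profile and every $c\ge0$,*
$$\mathbb E(M-c)^+\le\mathbb E\big(e^{-\delta T}/\kappa-1-c\big)^+ .$$

*Proof.* For $z\ge0$, let $m(z)=|\{t:S(t)+f(t)-1>z\}|$. Use $1+z-S\ge0$ and $\gamma f\le\delta S$, and then substitute $u=S(t)$:
$$\begin{aligned}\int_z^\infty m&=\int_0^\infty\big(f-(1+z-S)\big)^+dt\\&\le\int_0^\infty f\Big(1-\frac{\gamma(1+z-S)}{\delta S}\Big)^+dt\le\frac1\gamma\int_0^1\Big(1-\frac{\gamma(1+z-u)}{\delta u}\Big)^+du .\end{aligned}$$
Both inequalities become equalities for $S(t)=e^{-\delta t}$ and $f=\delta S/\gamma$. The corresponding function is $m_*(z)=|\{t\ge0:e^{-\delta t}/\kappa-1>z\}|$. Hence
$$\int_z^\infty(m-m_*)\le0\qquad\text{for all }z\ge0 .\tag{5.2}$$

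We finish with the usual majorisation argument. The function $k(z)=1_{\{z>c\}}\Psi'_+(m_*(z))$ is bounded, non-negative and non-decreasing. It is therefore a positive mixture of indicators of right half-lines. By concavity and (5.2),
$$\int_c^\infty\big(\Psi(m)-\Psi(m_*)\big)\le\int_0^\infty k\,(m-m_*)\le0 .$$
Finally, $\mathbb P(M>z)\le\Psi(m(z))$ by (5.1), while $\Psi(m_*(z))=\mathbb P(e^{-\delta T}/\kappa-1>z)$. ∎

**Lemma 5.2.** *For a calendar of intensity at most $\gamma$, Lemma 5.1 applies with $T$ uniform on $(0,1/\gamma)$. For a stationary IFR renewal process, it applies with $T=T_1$.*

*Proof.* The first claim is the union bound.

For the second, $T_1$ has a density proportional to $\bar F$, so $\Psi$ is concave and Lipschitz. Extend the process to a stationary one on the whole line. An interval of length $a$ contains no date with probability $1-\Psi(a)$. We prove (5.1) for finite unions of intervals, adding them from left to right.

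Suppose that $A\subset[0,t]$ has measure $a$ and satisfies (5.1). Let $E$ be the event that $A$ contains no date, and let $B$ be the time elapsed at $t$ since the last date. Then $\mathbb P(E)\ge\mathbb P(B>a)$.

Given the dates up to $t$, the interval $(t,t+d]$ is empty with probability $q(B)=\bar F(B+d)/\bar F(B)$. As $q$ is non-increasing,
$$\mathbb E\big[q(B)(1_E-1_{\{B>a\}})\big]\ge q(a)\big(\mathbb P(E)-\mathbb P(B>a)\big)\ge0 .$$
So $A\cup(t,t+d]$ contains no date with probability at least $\mathbb E[q(B);B>a]=1-\Psi(a+d)$. This is the induction step.

General sets follow by approximation. Indeed, the hitting probabilities of $A$ and $A'$ differ by at most the intensity times $|A\triangle A'|$. ∎

### 5.2. Poisson dates with limited notice

**Lemma 5.3.** *For Poisson dates with notice $0<\ell<\ell^*$, we have $\Gamma_{\mathcal C}\le1+e^{-\gamma\ell}(1-e^{-\delta\ell})$.*

*Proof.* The problem is reduced to the first time at which a seller with no date in sight would stop. Lemma 5.1 is then used with $c>0$. See Appendix B. ∎

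### 5.3. Erlang clocks

**Lemma 5.4.** *For the Erlang$(n)$ clock with observed phases, we have $\Gamma_{\mathcal C}\le\frac1n\sum_{j=1}^n\max\{1,\kappa_n^j/\kappa\}$.*

*Proof.* We run all $n$ initial phases on one clock, so that each tick is a date for exactly one of them. See Appendix C. ∎

## 6. Sharp bounds in case of a profitable business ($\mu\ge0$)

### 6.1. The upper bounds

*Proof of Theorem 2.2, parts 1 and 3.* By Proposition 4.2, it suffices to bound $\Gamma_{\mathcal C}$. Lemma 5.1 with $c=0$ gives
$$\Gamma_{\mathcal C}\le\mathbb E\max\{1,e^{-\delta T}/\kappa\}.$$
By Lemma 5.2, this settles announced IFR calendars. For calendars of intensity at most $\gamma$, it gives
$$\Gamma_{\mathcal C}\le1+\gamma\int_0^{\ell^*}\big(e^{-\delta t}/\kappa-1\big)dt=2-\rho\log(1+1/\rho).$$

For Poisson dates with notice $\ell\ge\ell^*$, the constant (2.1) equals that of the announced Poisson calendar, whose bound therefore applies. The case $\ell=0$ is trivial. Lemmas 5.3 and 5.4 cover the remaining cases. ∎

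### 6.2. Extremal examples

Let $c_0=\delta\int_0^\infty e^{-\delta t}\,\mathbb E\max_{s\le t}(X(s)-x)\,dt$. This number is finite and does not depend on $x$.

**Lemma 6.1.** *If $\mu\ge0$, $\beta\ge\kappa$ and $\chi\ge(\beta-\kappa)x$, then $v(x)\le\kappa(x+\mu/\delta)+(\beta-\kappa)c_0$.*

*Proof.* Take a strategy in the original Poisson model. Let $d_p$ and $d_c$ be the expected present values of its two types of dividends, before costs. Put $K=\mathbb E\int_0^\infty e^{-\delta t}X^\pi(t)\,dt$.

Integration by parts gives $d_p+d_c+\delta K\le x+\mu/\delta$. A periodic payment is at most $X^\pi(t-)$, so the compensation formula gives $d_p\le\gamma K$. Hence $d_p+\kappa d_c\le\kappa(x+\mu/\delta)$.

The net value exceeds $d_p+\kappa d_c$ by at most $(\beta-\kappa)\,\mathbb E\sum_te^{-\delta t}(\Delta D_c(t)-x)^+$. This expectation is at most $c_0$, because
$$\sum_{s\le t}(\Delta D_c(s)-x)^+\le(D(t)-x)^+\le\max_{s\le t}X(s)-x .\qquad∎$$

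*Proof of Theorem 2.2, part 2.* Take $\chi=1+(\beta-\kappa)x$, with $x$ large. Use the following strategy:

- if $\mathbb E[e^{-\delta T_1}\mid\mathcal G_0]<\kappa$, liquidate at once, which nets $\kappa x-1$;
- otherwise, pay the whole surplus at $T_1$.

The surplus stopped at ruin is a submartingale. So the payment at $T_1$ has mean at least $x$, given the calendar. Therefore $v_{\mathcal C}(x)\ge\kappa R_{\mathcal C}\,x-1$. Lemma 6.1 gives $v(x)\le\kappa x+O(1)$. Let $x\to\infty$. ∎

A large initial surplus is not needed. The same constants arise for a going concern with steady income.

**Proposition 6.2.** *Fix $x>0$, $\mu>0$, $\beta=\kappa$ and a calendar from Definition 2.1. Then $v_{\mathcal C}(x)/v(x)\to R_{\mathcal C}$ as $\sigma,\chi\downarrow0$.*

*Proof.* Fix $0<\varepsilon<x$ and $N\ge1$. Earmark $x-\varepsilon$ at time $0$, and $\mu\varepsilon$ at each time $\varepsilon,2\varepsilon,\dots,N\varepsilon$. Let $T(t)$ be the first date after $t$. An amount earmarked at $t$ is paid at $T(t)$ if $\mathbb E[e^{-\delta(T(t)-t)}\mid\mathcal G_t]\ge\kappa$, and at once otherwise. Stop all payments if $\sigma W$ reaches $-\varepsilon$.

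This strategy is admissible for small $\chi$. It completes its payments with probability tending to one as $\sigma\downarrow0$. The law of the conditional expectation above does not depend on $t$, so
$$\liminf_{\sigma,\chi\downarrow0}v_{\mathcal C}(x)\ge\kappa R_{\mathcal C}\Big(x-\varepsilon+\mu\varepsilon\sum_{j=1}^Ne^{-\delta j\varepsilon}\Big).$$
Let $N\to\infty$ and then $\varepsilon\downarrow0$. Conclude with Lemma 6.1 and Theorem 2.2. ∎

**Remark 6.1.** At $\beta=\kappa$, the optimal strategy of the Poisson model never pays an extraordinary dividend. The strategies above rely on such dividends.

**Remark 6.2.** The average over the starting date cannot be dropped. The example in part 2 works for any calendar, and gives ratios close to $1/\kappa$ if the first date is fixed and close to $0$. By Proposition 4.2, no calendar exceeds $1/\kappa$.

### 6.3. A bound in the other direction

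**Proposition 6.3.** *If $\mu\ge0$ and the dates are stationary, then $v_{\mathcal C}(x)\ge\mathbb E[e^{-\delta T_1}]\,v(x)$. In particular, the equally spaced calendar satisfies*
$$\Big|\frac{v_{\mathcal C}(x)}{v(x)}-1\Big|\le\frac{\delta}{2\gamma}.$$

*Proof.* Take the optimal strategy of the Poisson model. Fix an outcome of its clock for which $\mathbb E^W\sum_te^{-\delta t}\Delta D(t)\ge v(x)$. Under $\mathcal C$, postpone the payment due at $t$ to the next date $T(t)$.

This is feasible until the original strategy is ruined. At that moment the surplus equals the amount outstanding. Pay the whole surplus at the next date, which yields at least that amount on average. By stationarity and independence, the resulting value is at least
$$\mathbb E\sum_te^{-\delta T(t)}\Delta D(t)\ge\mathbb E[e^{-\delta T_1}]\,v(x).$$

For the last claim, use Theorem 2.2 together with $\rho(1-e^{-1/\rho})\ge1-\frac1{2\rho}$ and $\rho\log(1+1/\rho)\ge1-\frac1{2\rho}$. ∎

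## 7. Sharp bounds in case of an unprofitable business ($\mu<0$)

*Proof of Theorem 2.3.* Drop the negative terms in (3.4). Since $g$ is non-decreasing and dividends only lower the surplus, $\mathbb E^WJ_H(\pi)\le v(x)+\sum_iP_{T_i}g(x)$. Averaging over the calendar and using (3.3),
$$v_{\mathcal C}(x)\le v(x)+\gamma\int_0^\infty P_tg(x)\,dt\le2v(x).$$

For sharpness, take $x\le\beta|\mu|/\gamma$ and put
$$t_0=\frac{x}{|\mu|},\qquad p=\gamma\int_0^{t_0}(x+\mu s)\,ds=\frac{\gamma x^2}{2|\mu|},\qquad\chi=\beta x-p>0 .$$
The first Poisson date has density at most $\gamma$. So Proposition 3.1(2) gives
$$v(x)\le\mathbb E\sup_{t\ge0}\Big(\gamma\int_0^tX(s)^+ds+(\beta X(t)-\chi)^+\Big).$$
For $\sigma\le1$, we have $X(t)^+\le(x+\mu t+|W(t)|)^+$. This bound vanishes for large $t$, and its supremum and time integral are integrable. By dominated convergence,
$$\limsup_{\sigma\downarrow0}v(x)\le\sup_{t\ge0}\Big(\gamma\int_0^t(x+\mu s)^+ds+(p-\beta|\mu|t)^+\Big)=p .$$
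The last equality holds because the first term is at most $\min\{p,\gamma xt\}$, and $\gamma x\le\beta|\mu|$.

Under the announced calendar, liquidate at once if $T_1>t_0$, which nets $p$. Otherwise pay everything at $T_1$, which yields at least $x+\mu T_1$ on average. Since $T_1$ has density $\gamma\bar F$,
$$v_{\mathcal C}(x)\ge p\,\big(1-\gamma t_0+e^{-\delta t_0}\bar F(t_0)\big).$$
Let $\sigma\downarrow0$ and then $x\downarrow0$. The last factor tends to $2$. ∎

## 8. Numerical illustrations

Table 2 shows the largest possible gain for a profitable business. Its middle column corresponds to the baseline $(\gamma,\delta)=(1,0.15)$ of Avanzi et al. (2021). The last column corresponds to quarterly dividends and $\delta=0.1$.

| Calendar | $\rho=1$ | $\rho=20/3$ | $\rho=40$ |
|---|---|---|---|
| Poisson, notice $1/(4\gamma)$ | 17.23 | 2.87 | 0.49 |
| Poisson, announced | 25.00 | 5.14 | 0.91 |
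| Erlang(2), observed phases | 16.67 | 3.49 | 0.62 |
| Erlang(2), announced | 28.00 | 5.84 | 1.03 |
| Equally spaced | 30.69 | 6.83 | 1.23 |
| Elementary bound $1/\kappa$ | 100.00 | 15.00 | 2.50 |

*Table 2: Values of $100(R_{\mathcal C}-1)$ for mean spacing $1/\gamma$.*

As $\rho\to\infty$, the gain $R_{\mathcal C}-1$ is asymptotic to $1/(e\rho)$ for announced Poisson dates, and to $1/(2\rho)$ for equally spaced dates. At high frequency, notice alone therefore accounts for the fraction $2/e\approx74\%$ of the largest gain that any calendar of the same intensity can bring.

## 9. Conclusion

We found the exact limits on what another calendar, or advance notice, can add to the Poisson value of joint periodic and extraordinary dividends. For $\mu\ge0$, the explicit value of Avanzi et al. (2021) approximates the value under equally spaced dates, averaged over the starting date, with relative error at most $\delta/(2\gamma)$. This holds for all transaction costs.

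Our results compare values, and do not describe optimal strategies under the other calendars. The bounds hold for every $\beta$, but for $\mu\ge0$ we have not determined the best constant at a fixed $\beta<\kappa$.

## Appendix A. Proof of Lemma 4.3

For a measure $m$ on $[0,\infty)$, define
$$K_tm(A)=e^{-\delta t}\int m(dy)\,\mathbb P\big(Y^{t,y}(0)\in A\big),$$
$$\widetilde K_tm(A)=e^{-\delta t}\int m(dy)\,\mathbb E\Big[e^{\gamma\int_0^th(Y^{t,y}(r))\,dr};\ Y^{t,y}(0)\in A\Big].$$
The event $\{Y^{t,y}(0)\le z\}$ says that the surplus started at $z$ stays non-negative and ends at or above $y$. So if $m$ has distribution function $\varphi$, then $K_tm$ has distribution function $P_t\varphi$. Equation (3.3) therefore reads
$$\nu=K_t\nu+\int_0^tK_r\lambda\,dr+\int_0^tK_r(\gamma h\nu)\,dr .\tag{A.1}$$
In particular, $K_t\nu\le\nu$.

We claim that
$$\nu_t:=\widetilde K_t\nu+\int_0^t\widetilde K_r\lambda\,dr=\nu .\tag{A.2}$$
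The definition of $Y$ gives the flow property $Y^{t,y}(0)=Y^{r,\,Y^{t,y}(r)}(0)$ for $r\le t$. We also have
$$e^{\gamma\int_0^th(Y)}=1+\int_0^t\gamma h(Y(r))\,e^{\gamma\int_r^th(Y)}\,dr .$$
Since $W$ has stationary independent increments, these identities give
$$\widetilde K_tm=K_tm+\int_0^tK_r\big(\gamma h\,\widetilde K_{t-r}m\big)\,dr .$$
Apply this to $\nu$ and $\lambda$, and use Tonelli's theorem:
$$\nu_t=K_t\nu+\int_0^tK_r\lambda\,dr+\int_0^tK_r(\gamma h\,\nu_{t-r})\,dr .\tag{A.3}$$

From $\gamma h\le\delta$ and (A.1), we get $0\le\nu_t\le e^{\delta t}\nu$. Hence $|\nu_t-\nu|\le e^{\delta H}\nu$ for $t\le H$. Subtract (A.1) from (A.3) and iterate, using $\gamma h\le\delta$ and $K_r\nu\le\nu$. For every $j$, this gives
$$|\nu_t-\nu|\le e^{\delta H}\frac{(\delta t)^j}{j!}\,\nu .$$
Letting $j\to\infty$ proves (A.2).

Now let $\phi\ge0$ be a Borel function. For fixed $\zeta\ge s$ and $y$, both $S(s)/S(\zeta)$ and $Y(s)$ depend only on the increments after $s$. They are thus independent of $Z$. Integrating them out first gives
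$$\int_{\{s\le\zeta\}}S(s)\,\phi(Y(s))\,1_{\{Y(s)<Z\}}\,d\mathbb Q=e^{-\delta s}\,\mathbb E^W\!\int_{[0,Z)}\phi\,d\nu_{H-s} .$$
By (A.2), $\nu_{H-s}=\nu$, which has no atoms. Taking $\phi=h$ gives (4.1). Taking $\phi=1$, $s=0$ and $Z=x$ gives the total mass. ∎

## Appendix B. Proof of Lemma 5.3

Fix a profile $f$ and an integer $N$. Put $\varepsilon=\ell/N$, $t_j=j\varepsilon$ and $S_j=S(t_j)$. Let $B_j$ be the indicator that $(t_{j-1},t_j]$ contains a date, and let $f_j$ be the supremum of $f$ on that interval. Set $B_0=f_0=0$.

Let $\bar f$ be the step function equal to $f_j$ on $(t_{j-1},t_j]$. Then $\eta:=\gamma\int_0^\infty(\bar f-f)$ tends to $0$ as $N\to\infty$.

Choose $J$ with $t_J\ge\zeta$, and define backwards
$$C_J=S_J,\qquad V_j=\max\{S_j+f_jB_j,\ C_j\},\qquad C_{j-1}=\mathbb E[V_j\mid\mathcal G_{t_{j-1}}].$$
Thus $V$ is the Snell envelope of $S_j+f_jB_j$. Round $\theta\wedge t_J$ up to the grid. Since $S$ is $\delta$-Lipschitz, we obtain
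$$\mathbb E\,\Pi(f,\theta)\le\mathbb EV_0+\delta\varepsilon .$$

The $B_j$ are independent. By backward induction, $C_j$ is therefore a non-decreasing function of $(B_{j+1},\dots,B_{j+N})$. Let $k\le J$ be the first index with $C_k(0,\dots,0)\le S_k$. This index is deterministic.

For $j<k$ we always have $C_j>S_j$, and so $V_j\le C_j+f_jB_j$. At $k$, we have $V_k\le S_k+f_kB_k+(C_k-S_k)^+$. As $\mathbb EB_j\le\gamma\varepsilon$, summing gives
$$\mathbb EV_0\le S_k+\gamma\int_0^{t_k}\bar f+\mathbb E(C_k-S_k)^+\le1+\eta+\mathbb E(C_k-S_k)^+ .$$

Let $O\in\mathcal G_{t_k}$ be the event that $(t_k,t_k+\ell]$ contains a date. Outside $O$, we have $(C_k-S_k)^+=0$.

The function $f(t_k+\cdot)/S_k$ is again a profile. Let $M'$ be the variable of Section 5.1 for this profile and the dates after $t_k$, shifted to the origin. Since $S$ is non-increasing and $S_k\le1$,
$$\max_{k<j\le J}(S_j+f_jB_j-S_k)^+\le M'+\sum_i(\bar f-f)(T_i).$$
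The conditional mean of the left side, given $\mathcal G_{t_k}$, is at least $(C_k-S_k)^+$. The last sum has mean $\eta$. Hence $\mathbb E(C_k-S_k)^+\le\mathbb E[M';O]+\eta$.

Put $c=e^{-\delta\ell}/\kappa-1>0$. We have $\mathbb P(O)=\mathbb P(T_1\le\ell)$, so Lemmas 5.1 and 5.2 give
$$\mathbb E[M';O]\le c\,\mathbb P(O)+\mathbb E(M'-c)^+\le\mathbb E\big[e^{-\delta T_1}/\kappa-1;\ T_1\le\ell\big]=e^{-\gamma\ell}(1-e^{-\delta\ell}).$$
Let $N\to\infty$. ∎

## Appendix C. Proof of Lemma 5.4

Put $w_j=\max\{1,\kappa_n^j/\kappa\}$ and $\Sigma_k=w_1+\dots+w_k$. Fix a profile $f$ and a stopping time $\theta$.

Let $\theta_i$ and $\mathbb T_i$ be the stopping time and the dates obtained when $I=i$, all defined on the same clock. The sets $\mathbb T_1,\dots,\mathbb T_n$ partition the ticks. We must show that
$$\Xi:=\sum_{i=1}^n\Big(S(\theta_i)+f(\theta_i)1_{\{\theta_i\in\mathbb T_i\}}\Big)$$
has mean at most $\Sigma_n$.

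Order the stopping times as $\theta_{(1)}\ge\dots\ge\theta_{(n)}$. Let $k(t)=\#\{i:\theta_i\ge t\}$, which is a predictable process. Since $S=1-\gamma\int_0^\cdot f$,
$$\sum_{j=1}^nS(\theta_{(j)})=\Sigma_n-\gamma\int_0^{\theta_{(1)}}f(t)\,\Sigma_{k(t)}\,dt-\sum_{j=1}^n(w_j-1)S(\theta_{(j)}).$$

A tick $t$ contributes at most one bonus $f(t)$ to $\Xi$. If it does, then $\theta_{(j)}=t$ for $j=k(t)$, and different ticks correspond to different $j$. Pair each bonus with that term of the last sum, and drop the remaining non-positive terms:
$$\Xi\le\Sigma_n-\gamma\int_0^{\theta_{(1)}}f(t)\,\Sigma_{k(t)}\,dt+\sum_{\text{ticks }t\le\theta_{(1)}}\big(f(t)-(w_{k(t)}-1)S(t)\big)^+ .$$

The ticks have rate $n\gamma$. By the compensation formula, with $u=f/S$, it suffices to show that
$$n(u+1-w_k)^+-u\,\Sigma_k\le0\qquad\text{for }1\le k\le n,\quad0\le u\le\delta/\gamma .$$
The left side is convex in $u$ and vanishes at $u=0$. At $u=\delta/\gamma$, the bounds $\kappa_n^j/\kappa\le w_j\le1/\kappa$ show that it is at most
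$$\frac1\kappa\Big(n(1-\kappa_n^k)-\frac\delta\gamma\sum_{j=1}^k\kappa_n^j\Big)=0 .\qquad∎$$
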